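# Universality of Multi-player Value Iteration for Stopping Concurrent Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equilibria-based properties of concurrent stochastic games are verified by value iteration, which repeatedly selects a social welfare optimal Nash equilibrium in each state. In this paper, we determine what this iteration can compute on stopping games. For three or more coalitions, a map from the closed unit cube of values to its interior is the iteration map of a game with unique one-step equilibria if and only if it is continuous and semialgebraic. No auxiliary players or non-terminal states are needed, and the statement fails for two coalitions. We deduce that deciding convergence is $\Pi^0_3$-complete for games with unique one-step equilibria, three coalitions and a single non-terminal state. When the iteration converges on such a game, its limit can be uncomputable, and no algorithm approximates the limiting welfare with a non-trivial worst-case error. For two-player turn-based stopping games, we show that convergence is $\Sigma^0_2$-complete. We also give a $2\times3$ game near which the iteration almost never approaches a cycle.

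## 1 Introduction

Concurrent stochastic games (CSGs) model agents that act simultaneously in an uncertain environment. When the agents have different objectives, their behaviour is usually analysed through Nash equilibria. Kwiatkowska, Norman, Parker and Santos developed model checking techniques for such equilibria, first for two coalitions [11] and then for any number [12], and implemented them in PRISM-games.

For infinite-horizon objectives, the algorithm of [12] is value iteration. In each state it builds a normal form game from the current values, and replaces them by the values of a social welfare optimal equilibrium. The result is defined as the limit of this process, and [12, Prop. 1] asserts that the limit exists under a stopping assumption. It is natural to seek a convergence rate and a stopping criterion, as are available for zero-sum stopping games [18]. However, the proof of that proposition passes from uniform convergence of utilities to convergence of equilibrium values, which is not valid. Failures of convergence were already known for discounted games [9,21]. The question is therefore how much can be recovered. One could assume that equilibria are unique, make the game stop quickly, test for convergence in advance, or ask for guarantees only on runs that converge.

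In this paper, we show that none of these works for three or more coalitions, by characterising the maps that value iteration can apply. For any number of states, and any positive bound on the probability of continuing, every continuous semialgebraic map from the closed cube of values to its interior is *exactly* one iteration on some game whose one-step equilibria are unique (Theorem 1). Only the number of actions grows with the map. We also characterise the discontinuous maps, with values bounded away from 0 and 1, that arise from maximising welfare (Theorem 2). Both results need three coalitions (Proposition 1).

We then consider games with unique one-step equilibria, three coalitions and one non-terminal state. We find the exact degree of undecidability of convergence and the possible limits, and rule out stopping criteria and computable rates (Theorem 3). Finally, we show that undecidability persists for two-player turn-based games (Theorem 4), and that aperiodic behaviour has positive measure among very small concurrent games (Theorem 5). All these results concern the iterates and their limit, rather than the existence of an infinite-horizon equilibrium with a given welfare.

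**Related work.** Kearns, Mansour and Singh [9] report that Nash value iteration can fail to converge for any fixed selection function. Zinkevich, Greenwald and Littman [21] give games on which value iteration approaches a cycle, and find cyclic equilibria in nearly all of their random instances. Bounded non-convergent runs have been observed numerically in linear quadratic games [17]. These works do not characterise the iteration or address its decidability. The different problem of constrained existence of equilibria is undecidable [19], but its approximate version is decidable in stopping games [4].

Zero-sum iteration maps are monotone and non-expansive; see [3] for representation results. Arbitrary dynamics are known for the *policy* functions of growth models [2]. The closest results to Theorem 1 are universality theorems for normal form games [7,13,20]. Levy [13] represents continuous semialgebraic functions by equilibrium strategies of a parametrised game with additional players. Vigeral [20] realises every non-empty compact semialgebraic set as the equilibrium payoff set of a game with three or more players. Here the equilibrium must be unique, no players may be added, the argument may enter only through continuation values, and the result must be the payoff itself. Our construction uses the arithmetic gates and the reduction to three players developed in [5,6,8]. Simulating machines by low-dimensional maps goes back to [10,15].

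## 2 Preliminaries

We identify each coalition with one player. A Nash equilibrium (NE) of a finite normal form game (NFG) is a profile of mixed strategies from which no player gains by deviating. Its *values* are the expected utilities. The *welfare* $\mathrm{sw}(w)$ of a vector $w$ is the sum of its entries, and an NE whose values have maximal welfare is an SWNE. Norms are maximum norms.

**Definition 1 (Stopping game).** Let $0<\gamma<1$. A *$\gamma$-stopping game* is a CSG with players $1,\dots,m$, non-terminal states $1,\dots,k$, and absorbing terminal states. Each player has a set of terminal states as its goal. For an action tuple $a$ in state $s$, let $q_{s,s'}(a)$ be the probability of moving to the non-terminal state $s'$, and $t_{s,i}(a)$ that of moving to the goal of player $i$. We require that all probabilities are rational and that $\sum_{s'}q_{s,s'}(a)\le\gamma$.

Any non-negative rationals with $\sum_{s'}q_{s,s'}\le\gamma$ and $t_{s,i}\le1-\sum_{s'}q_{s,s'}$ define such a game: on stopping, decide independently for each player whether its goal is reached. Player $i$ maximises $\mathtt P[\,\neg\mathsf{end}\ \mathtt U\ \mathsf{goal}_i\,]$, where $\mathsf{end}$ labels the terminal states, so Assumption 1 of [12] holds.

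**Definition 2 (Value iteration).** Let $D=[0,1]^{k\times m}$. For $v\in D$, let $\mathsf N_s(v)$ be the NFG with utilities
$$u_i(a)=t_{s,i}(a)+\sum_{s'}q_{s,s'}(a)\,v_{s',i}.$$
*Value iteration* starts from $V_0=0$ and lets $V_{n+1}(s)$ be the values of an SWNE of $\mathsf N_s(V_n)$. The game *has operator* $F:D\to D$ if, for all $s$ and $v$, every SWNE of $\mathsf N_s(v)$ has values $F_s(v)$. It is *unambiguous* if every $\mathsf N_s(v)$ has exactly one NE.

This is the iteration of [12, Sect. 4]. Reading $t_{s,i}$ as an action reward gives the same iteration for expected reachability objectives.

In an unambiguous game, all rules for selecting an NE give the same iterates. By backward induction, $V_n$ is then the value of the only profile of the $n$-step game that is an NE after every history.

**Example 1.** Consider a game with two players and one non-terminal state. Player 1 chooses a row and player 2 a column. The row *stop* ends the game, while *go* continues it with probability $1/4$. The goal probabilities, in percent, are:

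| | $L$ | $M$ | $R$ |
|---|---|---|---|
| *stop* | $(0,3)$ | $(42,2)$ | $(12,0)$ |
| *go* | $(1,0)$ | $(36,2)$ | $(1,3)$ |

Suppose that player 1's continuation value, in percent, is $w\in[0,43]$. If *go* has probability $x$, then the columns give player 2 the utilities $3(1-x)$, $2$ and $3x$, plus a common term. Hence $L$ is the only best response to *stop*, $R$ is the only best response to *go*, and $L$ and $R$ are never both best responses.

Player 1's advantage from *go* is $(w-g)/4$, where $g=-4,24,44$ in the three columns. Every NE therefore uses both rows, and mixes $L$ with $M$, or $M$ with $R$, so that $g$ has mean $w$. Evaluating the row *stop* gives player 1 the new value
$$f(w)=\min\left(6+\tfrac32w,\ 78-\tfrac32w\right).$$
The iterates are $0,6,15,\frac{57}2,\frac{141}4,\dots$. We show in Section 5 that they do not converge, even to a cycle.

**Semialgebraic sets.** We call a set *semialgebraic* if it is a Boolean combination of polynomial inequalities with rational (equivalently, real algebraic) coefficients. A map is semialgebraic if its graph is. We use three standard facts. The last two are applied over the real algebraic numbers and transferred to $\mathbb R$.

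- **(S1)** Sets that are first-order definable without parameters in the ordered field $\mathbb R$ are semialgebraic, and the theory of this field is decidable (Tarski–Seidenberg).
- **(S2)** An open semialgebraic set is a finite union of sets $\{P_1>0,\dots,P_l>0\}$, for polynomials with real algebraic coefficients [1, Thm. 2.7.2].
- **(S3)** A continuous semialgebraic function on a closed semialgebraic subset of $\mathbb R^d$ has a continuous semialgebraic extension to $\mathbb R^d$ [1, Prop. 2.6.9].

## 3 The Operators of Value Iteration

We fix $m\ge3$, $k\ge1$ and $0<\gamma<1$, and consider games with $m$ players and $k$ non-terminal states.

**Theorem 1.** *A map $F:D\to(0,1)^{k\times m}$ is the operator of an unambiguous $\gamma$-stopping game if and only if it is continuous and semialgebraic.*

When there are several equilibria, maximising welfare can create discontinuities. The only constraint is that welfare must jump upwards at them.

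**Theorem 2.** *Let $\beta>0$. A map $F:D\to[\beta,1-\beta]^{k\times m}$ is the operator of a $\gamma$-stopping game if and only if it is semialgebraic and, for every state $s$,*
$$v_n\to v\ \text{ and }\ F_s(v_n)\to w\ne F_s(v)\quad\Longrightarrow\quad \mathrm{sw}(w)<\mathrm{sw}(F_s(v)).\tag{1}$$

Both theorems follow from one construction. An *expression* is built from variables and rational constants using $+$, $-$, $\times$ and $\max$, and hence also $\min$.

**Definition 3 (System).** A *system* consists of variables $y_1,\dots,y_r$, each with an expression $G_j(v,y)$, its *gain*, and a rational *bound* $B_j>0$, together with rational *output* polynomials $Q_1(v,y),\dots,Q_m(v,y)$. A point $y\in\prod_j[0,4B_j]$ is *stable at* $v\in D$ if, for all $j$,
$$G_j(v,y)>0\Rightarrow y_j\ge B_j\qquad\text{and}\qquad G_j(v,y)<0\Rightarrow y_j=0.$$
The system is *proper* if there is $\alpha>0$ such that, for all $v\in D$, every stable point has $y_j<B_j$ for all $j$ and $Q(v,y)\in[3\alpha,1-3\alpha]^m$.

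**Lemma 1.** *For every proper system and state $s$, the actions and probabilities in $s$ can be chosen, subject to Definition 1, so that the following holds for all $v\in D$. The NE of $\mathsf N_s(v)$ are in bijection with the points stable at $v$, and the NE corresponding to $y$ has values $Q(v,y)$.*

The proof is in Appendix A. To apply the lemma, we use the following observation, which is immediate from Definition 3.

**(P)** If the gain of $y_j$ has the sign of $\xi-y_j$, where $0<\xi<B_j$, then the conditions for $y_j$ hold exactly when $y_j=\xi$.

This allows real algebraic constants in gains. Given an algebraic $\xi>0$, choose rationals $0<a<\xi<b$ and a rational polynomial $P$ such that $P(y)$ has the sign of $\xi-y$ on $[a,b]$. The minimal polynomial of $\xi$, or its negative, will do. By (P), a new variable with gain $P(\min(b,\max(a,y)))$ and bound $b$ can be used in place of $\xi$. Negative constants are obtained by negation.

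By (S2), for each open semialgebraic set $U$ we may therefore use in gains a function $g_U=\max(0,\max_a\min_bP_{ab})$ that is positive on $U$ and zero elsewhere.

*Proof of Theorem 1.* For any game, the set of pairs $(v,w)$ such that $w$ is the value vector of an NE of $\mathsf N_s(v)$ is compact, and is semialgebraic by (S1). In an unambiguous game it is the graph of $F_s$, which is therefore continuous and semialgebraic.

Conversely, extend $F$ to $\mathbb R^{k\times m}$ by clipping each argument to $[0,1]$, and fix $s$. The sets
$$U_i^\pm=\{(v,y):\pm(F_{s,i}(v)-y)>0\}$$
are open and semialgebraic. Give $y_i$ the gain $g_{U_i^+}(v,y_i)-g_{U_i^-}(v,y_i)$ and the bound 1, and let $Q_i=y_i$. By (P), there is exactly one stable point, and its output is $F_s(v)$. Since $F(D)$ is compact, the system is proper. Now apply Lemma 1 in each state. ∎

*Proof of Theorem 2.* An operator is semialgebraic by (S1). In (1), $w$ is the value vector of an NE of $\mathsf N_s(v)$, by compactness. This NE is not an SWNE, since $w\neq F_s(v)$, and so its welfare is smaller.

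Conversely, assume without loss of generality that $\beta$ is rational, and fix $s$. Let $Z$ be the closure of the graph of $F_s$ and $U$ its complement. Take variables $y_1,\dots,y_m,\tau$, all with bound 2. Give $y_i$ the gain $-\max(0,y_i-1)$ and $\tau$ the gain $-g_U(v,y)-\max(0,\tau-1)$. The stable points are exactly those of $[0,1]^{m+1}$ with $\tau=0$ or $(v,y)\in Z$.

With the outputs $Q_i=(1-\tau)\beta/2+\tau y_i$, the system is proper. Since $y_i\ge\beta$ on $Z$, the welfare of the output can be maximal only if $\tau=1$. By (1), it is then maximal only for $y=F_s(v)$. Again apply Lemma 1 in each state. ∎

**Two coalitions.** Both theorems fail for $m=2$, because one player's new values cannot vary continuously with the other player's old values.

**Proposition 1.** *Suppose that a two-player stopping game has operator $F$. If player 1's entries of $v$ are fixed, then $F_{s,1}(v)$ takes finitely many values. In particular, if $F$ is continuous, then $F_{s,1}$ does not depend on player 2's entries.*

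*Proof.* Player 1's entries determine its utility matrix $A$, and hence the usual best response polyhedron
$$\mathcal P=\{(y,\lambda): y\text{ is a strategy of player 2 and }Ay\le\lambda\mathbf 1\}.$$
Let $x$ be player 1's strategy in an SWNE. Consider the points of $\mathcal P$ for which $y$ uses only best responses to $x$, and $(Ay)_a=\lambda$ for every action $a$ used by $x$. They form a bounded face, which contains the point given by the SWNE. Each point of this face gives an NE $(x,y)$ with value $\lambda$ for player 1, and all give the same value for player 2. Thus $F_{s,1}(v)$ is the maximum of $\lambda$ on the face. This is attained at one of the finitely many vertices of $\mathcal P$. ∎

## 4 Convergence of Value Iteration

We now turn to the long-run behaviour of the iterates.

**Theorem 3.** *Fix a rational $\gamma\in(0,1)$, and consider unambiguous $\gamma$-stopping games with three players and one non-terminal state.*

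*(a) Deciding whether $(V_n)$ converges is $\Pi^0_3$-complete.*

*(b) For $x\in(0,1)$, some such game has $V_n\to(x,x,x)$ if and only if $x$ is the limit of a computable sequence of rationals.*

*(c) For no $c<3/2$ is there an algorithm that, on every such game for which $(V_n)$ converges, returns the welfare of the limit to within $c$.*

*(d) Some such game has $V_n\to V=(\frac12,\frac12,\frac12)$, although no computable function $\nu$ satisfies $\|V_n-V\|\le2^{-e}$ for all $e\in\mathbb N$ and $n\ge\nu(e)$.*

The numbers in (b) include uncomputable ones, such as $\sum_e2^{-e-1}$ taken over the halting machines $e$. The constant in (c) is optimal, since welfare lies in $[0,3]$.

Simulating a machine is not enough for these results, because its working storage must also converge. We therefore let the storage shrink towards the diagonal of the cube, while the output moves along the diagonal in ever smaller steps.

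**Lemma 2.** *Given a rational $\beta\in(0,\frac12)$ and a program computing a sequence $(a_j)_{j\ge1}$ of rationals in $[\beta,1-\beta]$, one can compute a game as in Theorem 3 such that:*

*(i) $(V_n)$ converges if and only if $(a_j)$ does, and $a_j\to a$ implies $V_n\to(a,a,a)$;*

*(ii) there are $1\le n_1<n_2<\cdots$ such that the first entry of $V_{n_j}$ is within $2^{-j}$ of $a_j$.*

*Proof.* Let $J=[\frac58,\frac78]$, and let $\varphi:J\to[\beta,1-\beta]$ be the increasing affine bijection. For an integer $N\ge1$, let $\mu(N)$ be the number of the form $N/2^l$ in $[\frac12,1)$. Put $e_0=0$, and let $e_j$ be the least $e>e_{j-1}$ with
$$\mu(3^e)\in J\qquad\text{and}\qquad|\varphi(\mu(3^e))-a_j|\le2^{-j}.$$
It exists because $\log_23$ is irrational, and it is computable from $j$. Write $N_j=2^j3^{e_j}$ and $b_j=\mu(3^{e_j})=N_j/2^{l_j}$. Then $2\le l_1\le l_2\le\cdots$.

*The machine.* Counter machines compute all computable functions [14]. We can therefore construct a deterministic one, with instructions $1,\dots,d$, that starts at instruction 1 with empty counters and runs forever. It has an instruction *output*, which leaves the counters unchanged, and which it executes for the $j$th time with counters $(j,e_j,0,\dots,0)$. Encode the counters as $N=2^{c_1}3^{c_2}5^{c_3}\cdots$, so that each counter corresponds to a prime $p$.

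Let $C$ be the set of tuples $(I,N,R,z)$, where $I$ is an instruction and $N\ge1$, $R\in[0,N]$ and $z\in J$ are real. Define a partial map $\Phi:C\to C$ by the table below. Here $I'$ is the next instruction, and $I''$ is the next instruction when a tested counter is zero.

| Instruction $I$ | Guard | $\Phi(I,N,R,z)$ |
|---|---|---|
| increment $p$ | none | $(I',pN,pN,z)$ |
| test and decrement $p$ | $R\ge p$ | $(I,N,R-p,z)$ |
| | $R=0$ and $N\ge p$ | $(I',N/p,N/p,z)$ |
| | $1\le R\le p-1$ | $(I'',N,N,z)$ |
| output | $R\ge1$ | $(I,N,R/2,z)$ |
| | $R\in J$ and $z\le R-R/N$ | $(I,N,R,z+R/N)$ |
| | $R\in J$ and $z\ge R+R/N$ | $(I,N,R,z-R/N)$ |
| | $R=z$ | $(I',N,N,z)$ |

The guards of each instruction are closed and disjoint. Hence the domain $C'$ of $\Phi$ is closed, and $\Phi$ is continuous and semialgebraic.

Consider the orbit of $c_\ast=(1,1,1,\frac34)$. Each instruction is entered with $R=N$, and a test computes $N\bmod p$, so the orbit simulates the machine. At the $j$th output, $R$ is halved until it equals $b_j$, and then $R/N=2^{-l_j}$. Both $b_j$ and the current value of $z$, which is $b_{j-1}$ or initially $\frac34$, are multiples of $2^{-l_j}$. Thus $z$ moves monotonically to $b_j$, after which the next instruction starts.

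The machine is deterministic and its counters are unbounded, so it never repeats a configuration. Consequently $N\to\infty$ along the orbit.

*The embedding.* With $\kappa=\beta/(4d+2)$, define
$$\iota(I,N,R,z)=\varphi(z)\,(1,1,1)+\frac\kappa N\left(0,\ 1,\ 2I+\frac RN\right)\in[\beta,1-\beta/2]^3.$$
The coordinates determine $z$, then $N$, and then $I$ and $R$, since the intervals $[2I,2I+1]$ are disjoint. So $\iota$ is a homeomorphism onto its image. This image is disjoint from the segment $\Lambda=\{(x,x,x):\beta\le x\le1-\beta\}$. A sequence in the image converges to a point of $\Lambda$ exactly when $N\to\infty$ and $z$ converges. It follows that $K=\{0\}\cup\iota(C')\cup\Lambda$ is compact.

Define $f$ on $K$ by $f(0)=\iota(c_\ast)$, by $f=\iota\circ\Phi\circ\iota^{-1}$ on $\iota(C')$, and as the identity on $\Lambda$. One step of $\Phi$ divides $N$ by at most a constant and changes $z$ by at most $1/N$. Hence $f$ is continuous at the points of $\Lambda$, and so on all of $K$. It is also semialgebraic.

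Extend $f$ by (S3) and clip its values to $[\beta,1-\beta/2]$. Theorem 1 gives an unambiguous $\gamma$-stopping game whose operator agrees with $f$ on $K$. By (S1), this property of a game is decidable, so such a game can be found by enumeration.

In this game, $V_{n+1}=\iota(\Phi^n(c_\ast))$. The differences between the entries of $V_n$ tend to zero. The first entry moves monotonically from each $\varphi(b_j)$ to the next, and $|\varphi(b_j)-a_j|\le2^{-j}$. This proves (i) and (ii). ∎

*Proof of Theorem 3.* By (S1), unambiguity is decidable, and $V_n$ is a vector of algebraic numbers computable from the game and $n$. The Cauchy criterion gives the upper bound in (a), and rational approximations of the $V_n$ give necessity in (b). For sufficiency in (b), clip the sequence to an interval $[\beta,1-\beta]$ containing $x$ and apply Lemma 2.

For hardness in (a), every $\Pi^0_3$ statement can be put effectively in the form "for every $e$, only finitely many $t$ satisfy $T(e,t)$", with $T$ decidable [16]. Enumerate the pairs $(e,t)\in\mathbb N^2$ without repetition. If the $j$th pair $(e,t)$ satisfies $T$, let $a_{2j}=\frac12+2^{-e-2}$. Let all other terms equal $\frac12$. This sequence converges if and only if the statement holds, and Lemma 2 applies with $\beta=\frac14$.

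For (c), choose $\beta$ with $3\beta+c<\frac32$. Let $a_j=1-\beta$ if a given machine halts within $j$ steps, and $a_j=\beta$ otherwise. The iteration converges, and an approximation of the limiting welfare to within $c$ exceeds $\frac32$ exactly when the machine halts.

For (d), use the sequence from (a), where $T(e,t)$ says that machine $e$ halts after exactly $t$ steps. Then $V_n\to V$. Suppose that $\nu$ exists. Since $n_j\ge j$, (ii) gives $|a_j-\frac12|\le2^{-e-3}$ for all $j\ge\max(\nu(e+4),e+4)$. Machine $e$ then halts if and only if one of the earlier terms equals $\frac12+2^{-e-2}$. This decides the halting problem, a contradiction. ∎

## 5 Case Studies with Two Coalitions

Despite Proposition 1, two coalitions do not make the iteration well behaved. We study two restricted classes.

**Turn-based games.** Here only one player has a choice in each state. The NE of $\mathsf N_s(v)$ are the mixtures of that player's optimal actions, so some pure action is an SWNE. We let value iteration choose the first such action in a fixed order.

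**Theorem 4.** *For two-player turn-based $\frac12$-stopping games, deciding whether $(V_n)$ converges is $\Sigma^0_2$-complete. If it converges, then its limit is rational.*

*Proof.* Say that an action $a$ in $s$ *fixes* $w\in D$ if its utility vector in $\mathsf N_s(w)$ is $w_s$. If $V_n\to w$, then every action chosen infinitely often fixes $w$. One such action per state gives a rational linear system with unique solution $w$, so $w$ is rational. Conversely, if from some iteration on all chosen actions fix $w$, then $\|V_{n+1}-w\|\le\frac12\|V_n-w\|$ from then on. Convergence is thus equivalent to the existence of such a rational $w$ and such an iteration, which is a $\Sigma^0_2$ condition.

For hardness, take a counter machine that starts with empty counters and runs forever. Deciding whether it executes a marked instruction only finitely often is $\Sigma^0_2$-hard, since this expresses finiteness of a recursively enumerable set [16].

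Represent a configuration by a vector $c$ consisting of the counters and one indicator for each instruction. A test $I$ of counter $p$ takes its positive branch exactly when $\min(c_I,c_p)=1$, and its zero branch exactly when $c_I-\min(c_I,c_p)=1$. The next configuration therefore has the form
$$P(c)_a=\sum_{g=(g_1,g_2)}A_{a,g}\min(c_{g_1},c_{g_2}),$$
where $A$ is an integer matrix and $g$ ranges over pairs of coordinates, possibly equal. Let $c^0,c^1,\dots$ be the run. Choose a rational $\lambda\in(0,1)$ with $\lambda\sum_g|A_{a,g}|\le\frac14$ for all $a$.

We first allow signed rewards in place of the probabilities $t_{s,i}$. Unspecified rewards are zero, and unspecified probability ends the game. Except in $s_\ast$, player 2's reward is the negative of player 1's. There are states $a^\pm$ for each coordinate, $g^\pm$ for each pair, and three further states $d^\pm$ and $s_\ast$.

- In $g^+$, player 2 chooses $g_1^+$ or $g_2^+$. In $g^-$, player 1 chooses $g_1^-$ or $g_2^-$. The chosen state is reached with probability $\frac12$.
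- From $a^\pm$, play moves with probability $\lambda|A_{a,g}|$ to $g^\pm$ if $A_{a,g}>0$, and to $g^\mp$ if $A_{a,g}<0$.
- If $a$ is the initial instruction, then $a^\pm$ also gives player 1 the reward $\pm1$ and moves with probability $\frac14$ to $d^\pm$. The state $d^\pm$ gives player 1 the reward $\mp4$.
- In $s_\ast$, player 1 either moves with probability $\frac12$ to $b^+$, where $b$ is the marked instruction, or stops with rewards $(0,1)$.

Let $X_n$ be the vector of player 1's values in the states $a^+$. By induction, its values in the states $a^-$ are $-X_n$, and
$$X_0=0,\qquad X_1=c^0,\qquad X_n=\tfrac\lambda2P(X_{n-2})\quad(n\ge2).$$
Since $P$ is positively homogeneous, $X_{2n}=0$ and $X_{2n+1}=(\lambda/2)^nc^n$. Counters grow at most linearly, so all values outside $s_\ast$ converge.

If $X_n(b)>0$, then player 1 strictly prefers its first action in $s_\ast$, and player 2's next value there is negative. Otherwise player 1 is indifferent, welfare selects the second action, and player 2's value is 1. The latter holds for all even $n$. Hence the iteration converges exactly when $b$ is executed finitely often.

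Finally, add a reward-free state that loops with probability $\frac12$, and send enough probability to it that every action continues with probability exactly $\frac12$. Replace each reward $r$ by the goal probability $\frac14+\frac r{16}\in[0,\frac12]$. This changes each value $x$ at iteration $n$ to $\frac12(1-2^{-n})+\frac x{16}$, and preserves all choices. ∎

**Perturbed games.** The constructions so far rely on exact probabilities. Aperiodic behaviour does not. Say that a sequence $(w_n)$ *approaches a cycle* if $w_n-x_n\to0$ for some periodic sequence $(x_n)$. Games of the shape in Example 1 are described by 18 probabilities, which we now allow to be real.

**Theorem 5.** *Player 1's iterates do not approach a cycle in the game of Example 1. The same holds for Lebesgue almost every game in a neighbourhood of it.*

*Proof.* The best response properties used in Example 1 follow from strict inequalities that hold uniformly for $w\in[0,43]$ and all continuation values of player 2. They therefore persist in nearby games. Every NE still uses both rows and mixes $L$ with $M$, or $M$ with $R$, according to the sign of player 1's advantage in column $M$. The mixture is determined by player 1's indifference.

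Player 1's update $f$ is thus a continuous function of $w$ with two branches, $f_L$ and $f_R$. These are rational functions of $w$ and the parameters, and in Example 1 their denominators are non-zero constants. In a small enough neighbourhood, $f$ maps $[0,43]$ into itself, both branches have slopes of absolute value at least $1.4$, and the first two iterations use $f_L$.

Suppose that the iterates $w_n$ approach a cycle $(x_n)$. By continuity, $x_{n+1}=f(x_n)$. For large $n$, the segment between $w_n$ and $x_n$ lies in one branch, so $|w_{n+1}-x_{n+1}|\ge1.4\,|w_n-x_n|$. This forces $w_n=x_n$ eventually. Hence $w_n=w_l$ for some $n>l\ge2$.

Fix $n$, $l$ and a sequence of $n$ branches beginning with $f_L,f_L$. Composing these branches expresses $w_n-w_l$ as a rational function of the parameters. At the parameters of Example 1, the composition gives $w_2=15$, and each later step multiplies by $\pm\frac32$ and adds an integer. So $w_j$ has denominator exactly $2^{j-2}$ for $j\ge2$, and $w_n\ne w_l$. This proves the first claim. It also shows that the rational function is not identically zero, so it vanishes only on a null set. There are countably many choices of $n$, $l$ and the branches, which proves the second claim. ∎

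## 6 Conclusions

We have characterised the operators of value iteration, with values bounded away from 0 and 1, for stopping games with three or more coalitions. Unique equilibria, fast stopping and a single non-terminal state do not suffice for convergence, for a decidable test of it, or for a stopping criterion on convergent runs. General guarantees must therefore refer to something other than the limit, such as the $\varepsilon$-equilibria of [4]. We have not characterised the operators of two-player concurrent games, nor determined the exact degree of their convergence problem, which is at least $\Sigma^0_2$-hard by Theorem 4.

## A Correctness of the Game Construction

We prove Lemma 1. Fix a proper system, with $\alpha\le\frac18$ rational. We omit the state under construction from the notation, and let $s$ range over successor states. Player indices are taken modulo $m$.

**Step 1: Removing maxima.** Take an innermost subexpression $\max(P_1,P_2)$ and put $P=P_1-P_2$. Replace the subexpression by $P_2+y'$, where $y'$ is a new variable with gain $P-y'$. Choose its bound larger than all values of $P$ on $D\times\prod_j[0,4B_j]$.

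The conditions for $y'$ say that $y'\ge P$, and that $y'=0$ if $y'>P$. They therefore hold exactly when $y'=\max(0,P)$. Stable points correspond bijectively, and the system remains proper. After repeating this and rescaling the variables, we may assume that all gains are polynomials and all bounds equal $\frac12$.

**Step 2: Distributing the variables.** We build a network of variables $z_a\in[0,2]$, each with an owner and a gain $h_a(v,z)$. Call $z$ *balanced at* $v$ if, for all $a$,
$$h_a>0\Rightarrow z_a\ge1-\alpha\qquad\text{and}\qquad h_a<0\Rightarrow z_a=0.\tag{2}$$
A polynomial in $z$ is *admissible for* player $i$ if, in each monomial, the factors have distinct owners, none of which is $i$. Every gain will be admissible for its owner.

A *gate* with *checker* $i$ has an *input* $f$ admissible for $i$. It adds a variable $c$ owned by $i$ and a variable $x$ owned by another player, with gains
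$$h_c=f-x,\qquad h_x=c-\tfrac12.$$
If $0<f<1-\alpha$, then (2) holds for these two variables exactly when $x=f$ and $c=\frac12$. Indeed, $x<f$ would give $c\ge1-\alpha$, and then $x\ge1-\alpha>f$. Similarly, $x>f$ would give $c=0$, and then $x=0$. So $x=f$, and (2) forces $h_x=0$. The converse is clear, as both gains are then zero.

Let player 1 own $y_1,\dots,y_r$. Say that a player *holds* a polynomial $P(v,y)$ if, whenever the gates built so far satisfy (2), $P$ equals a fixed rational affine function of one of that player's variables. Player 1 holds each $y_j$. We add gates of three kinds.

- *Reading.* For each $(s,i)$, there is one gate with checker $i$ and input $\frac14+\frac14v_{s,i}$. It makes another player hold $v_{s,i}$. Call the checker's variable $c_{s,i}$.
- *Copying.* If $j$ holds $P$, a gate with input $\frac12+\lambda P$ and a checker outside $\{j,j'\}$ makes $j'$ hold $P$.
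- *Arithmetic.* If players 1 and 2 hold $P_1$ and $P_2$, a gate with checker 3 and input $\frac12+\lambda(P_1+P_2)$ or $\frac12+\lambda P_1P_2$ makes player 1 hold the sum or the product.

The last two kinds use $m\ge3$. In their inputs, held polynomials are replaced by the corresponding affine functions. The rational $\lambda>0$ is chosen so that the intended input lies in $[\frac14,\frac34]$ for all $(v,y)\in D\times[0,2]^r$. By induction, any player can be made to hold any rational polynomial.

Make player 2 hold each $G_j$, and use the corresponding affine function as the gain of $y_j$. Make player $i+1$ hold $Q_i$ and $\sum_sv_{s,i}$, and write $W_i(z)$ for the affine function giving the latter. Finally, add for each $i$ an *output gate* with checker $i$, whose other variable $o_i$ is owned by $i+1$, and whose input is
$$\frac{Q_i-\alpha}{(1-2\alpha)(1-\alpha)}.\tag{3}$$

If $z$ is balanced, then the gain of $y_j$ equals $G_j(v,y)$. As $1-\alpha\ge\frac12$, the point $y$ is stable. By properness, $y_j<\frac12$, so $G_j\le0$, and $Q_i\in[3\alpha,1-3\alpha]$. Since $1-4\alpha<(1-2\alpha)(1-\alpha)^2$, the number (3) lies in $(0,1-\alpha)$, and therefore equals $o_i$. Conversely, every stable $y$ extends through the gates to exactly one balanced $z$. Balanced and stable points are thus in bijection, and every balanced point satisfies
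$$0\le z_a\le1,\qquad h_a\le0,\qquad z_ah_a=0\qquad\text{for all }a.\tag{4}$$

**Step 3: An auxiliary NFG.** Add variables with gain $-1$, which (2) forces to be zero, until every player owns the same number $L\ge2$. Write $z^i_1,\dots,z^i_L$ for the variables of player $i$ and $h^i_g$ for their gains, numbered so that $z^{i+1}_1=o_i$. Let $\omega_1=1-\alpha$ and $\omega_g=\alpha/(L-1)$ for $g\ge2$.

Each player has the actions $(g,b)\in\{1,\dots,L\}\times\{0,1\}$. For a profile $\sigma$, put
$$\rho^i_g=\frac{\sigma_i(g,0)+\sigma_i(g,1)}{\omega_g},\qquad z^i_g=\frac{\sigma_i(g,1)}{\omega_g}.$$
Write $\rho(a)$ and $z(a)$ for these quantities at a pure profile $a$. Choose a rational $H>0$ with $|h^i_g(v,z(a))|\le\alpha H$ for all $i$, $g$, $a$ and $v\in D$. Let $\epsilon_i=1$ for $i<m$ and $\epsilon_m=-1$. For $a_i=(g,b)$, define
$$\bar u_i(a)=\epsilon_iH\left(\rho^{i+1}_g(a)-1\right)+b\,h^i_g(v,z(a)).$$
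By admissibility and independence, the expected utility of $(g,b)$ against $\sigma$ is
$$\epsilon_iH\left(\rho^{i+1}_g-1\right)+b\,h^i_g(v,z),\tag{5}$$
and $|h^i_g(v,z)|\le\alpha H$.

Let $\sigma$ be an NE, and say that $i$ *uses* $g$ if $\rho^i_g>0$. Maximising over $b$ makes the second term of (5) a number in $[0,\alpha H]$. Hence
$$i\text{ uses }g\quad\Longrightarrow\quad\epsilon_i\rho^{i+1}_g\ge\epsilon_i\rho^{i+1}_{g'}-\alpha\quad\text{for all }g'.\tag{6}$$
Since $\sum_g\omega_g\rho^i_g=1$, we have $\min_g\rho^i_g\le1\le\max_g\rho^i_g$. So, for $i<m$, (6) shows that every index used by $i$ is used by $i+1$.

An index maximising $\rho^1_g$ is used by player 1, and therefore by player $m$. Applying (6) to $m$ gives $\max_g\rho^1_g\le\min_g\rho^1_g+\alpha$. Thus player 1 uses every index, and so do all players. Now (6) gives $|\rho^i_g-1|\le\alpha$ for all $i$ and $g$.

In particular, $z^i_g\in[0,2]$. If $h^i_g>0$, then $(g,0)$ is not played, so $z^i_g=\rho^i_g\ge1-\alpha$. If $h^i_g<0$, then $(g,1)$ is not played, so $z^i_g=0$. Hence $z$ is balanced.

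By (4), the best utility at index $g$ is $\epsilon_iH(\rho^{i+1}_g-1)$. All indices are used, so these utilities are equal, and $\rho^{i+1}_g=1$ for all $i$ and $g$. The profile is therefore determined by $z$:
$$\sigma_i(g,1)=\omega_gz^i_g,\qquad\sigma_i(g,0)=\omega_g(1-z^i_g).\tag{7}$$

Conversely, let $z$ be balanced. By (4), the equations (7) define a profile against which every action has utility at most 0 and every played action has utility 0. So the NE are in bijection with the balanced points, and all have values zero.

**Step 4: Transition probabilities.** Let $\chi_{s,i}(a)$ indicate that player $i$ plays the index of $c_{s,i}$ with $b=1$. Only the reading gates mention $v$, so
$$\bar u_i(a)=\bar u^0_i(a)+\tfrac14\sum_s\chi_{s,i}(a)\,v_{s,i},$$
where $\bar u^0_i$ is rational and independent of $v$. Let $O_i(a)$ indicate that $a_{i+1}=(1,1)$, and put $\theta=(m-1)\omega_2/8$. For a rational $\eta>0$, define
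$$q_s(a)=\frac\eta4\sum_j\chi_{s,j}(a),\qquad t_i(a)=\alpha+(1-2\alpha)O_i(a)+\eta\left(\bar u^0_i(a)-\theta W_i(z(a))\right).$$
For small $\eta$, we have $\sum_sq_s\le\min(\gamma,\alpha/2)$ and $t_i\in[\alpha/2,1-\alpha/2]$, so these numbers satisfy Definition 1. The utilities of $\mathsf N(v)$ are
$$u_i(a)=\eta\,\bar u_i(a)+\Big[\alpha+(1-2\alpha)O_i(a)+\frac\eta4\sum_s\sum_{j\ne i}\chi_{s,j}(a)\,v_{s,i}-\eta\theta W_i(z(a))\Big].$$
The bracket does not depend on $a_i$. Hence $\mathsf N(v)$ has the same NE as the auxiliary game, and these are in bijection with the stable points.

In any such NE, $\bar u_i$ has expectation 0. Each $\chi_{s,j}$ has expectation $\omega_2/2$, because $c_{s,j}=\frac12$, and $W_i$ has expectation $\sum_sv_{s,i}$. The last two terms of the bracket therefore cancel. Finally, $O_i$ has expectation $(1-\alpha)o_i$, so by (3) the value of player $i$ is
$$\alpha+(1-2\alpha)(1-\alpha)\,o_i=Q_i(v,y).\qquad∎$$
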